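\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Minimax Regret for Pricing against a Budget and ROI Constrained Buyer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts prices for $T$ periods to a value-maximizing buyer with private budget and return-on-investment (ROI) constraints. Over $n$ periods at one price, the buyer's spending is within $\phi(n)$ of its best-response level. For $M$ prices and $\phi(n)=O(n^{1-\xi})$, Golrezaei, Jaillet, Liang and Mirrokni bound the seller's regret by $O(T^{1-\xi+\epsilon}\log M)$ once $T$ exceeds an instance-dependent threshold. We obtain the optimal rate $O(T^{1-\xi})$ for every horizon, uniformly over value distributions and over finite or infinite price sets. The algorithm searches over revenue levels and never compares two prices. For a general error function and a continuum of prices, we show that the minimax regret is $\sum_{t\le T}\min\{1,\phi(t)/t\}$ up to absolute constants. We also determine exactly which regret exponents are attainable when $\xi$ is unknown. Against an exactly best-responding buyer, the minimax regret has order $\log\min\{M,T\}+\sqrt{T/M}$ on a uniform grid and $\log T$ on the continuum. The earlier bound for this buyer was $T^{1/2+\epsilon}$.
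\end{abstract}

\noindent\textbf{Keywords:} posted prices, autobidding, return-on-investment, minimax regret, noisy search

\section{Introduction}\label{sec:intro}

Many advertisers buy impressions through algorithms that maximize value subject to a budget and a target ROI. A platform selling to such a buyer sees only which offers are accepted. It does not know the buyer's constraints, and the buyer's algorithm may need time to adjust after a change of price.

\citet{GJLM}, henceforth GJLM, model this situation by calling a buyer $\xi$-adaptive if her spending in an episode of $n$ periods at one price is, with high probability, within $\phi(n)=O(n^{1-\xi})$ of its best-response level. Their main result (Theorem 4.1 there) is that a binary search over $M$ prices has regret at most
\begin{equation}\label{eq:old}
2(\lfloor\log_2M\rfloor+1)\,T^{1-\xi+\epsilon}+\phi(T)+(\lfloor\log_2M\rfloor+1)^2/2
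\end{equation}
for all sufficiently large $T$. How large $T$ must be depends on the smallest nonzero difference between the revenues of two prices. This dependence cannot be removed for their algorithm, whose worst-case regret is linear in $T$ already with six prices (Proposition~\ref{prop:old}). We therefore ask:

\medskip
\emph{What is the smallest regret that a seller can guarantee at a given horizon, with no assumption on the revenue gaps?}

\paragraph{Main contributions.}
We first observe that a single price tests whether a revenue level $y$ can be reached, namely the lowest available price that is at least $y$ (Proposition~\ref{prop:test}). This suggests searching over revenue levels. The resulting algorithm has regret at most
\[
\frac{35\,c}{1-\xi}\,T^{1-\xi}+2\log_2^2(2T)\qquad\text{when }\phi(n)\le cn^{1-\xi},
\]
for every horizon, price set and instance (Theorem~\ref{thm:main}). Compared with \eqref{eq:old}, this removes the factor $T^\epsilon$, the dependence on $M$ and the threshold on $T$. It also dispenses with the finite support and the nondegeneracy assumption of GJLM. The theorem covers general error functions $\phi$, and Theorem~\ref{thm:lower} gives matching lower bounds.

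We then consider a seller who does not know $\xi$. One tuning of our algorithm has sublinear regret for all $\xi$ at once, but no algorithm attains the optimal exponent for two different values of $\xi$. The optimal trade-offs are exactly the curves $\xi\mapsto\max\{\alpha,\,1-\alpha\xi/(1-\xi)\}$ (Theorem~\ref{thm:adapt}).

Finally, we revisit the example buyers of GJLM. For the best-responding buyer, a second algorithm lowers their bound $T^{1/2+\epsilon}$ to order $\log\min\{M,T\}+\sqrt{T/M}$ on a uniform grid, and to $\log T$ on the continuum. Both rates are optimal (Theorem~\ref{thm:br}).

\subsection{Literature review}

\paragraph{Selling to value maximizers.}
The model, the notion of adaptivity and the bell shape of the revenue curve are due to GJLM. We know of no later improvement of \eqref{eq:old}. \citet{BDMMZ} show that an informed seller can extract first-best revenue from a value maximizer, and Lemma~\ref{lem:shape}(ii) is a posted-price form of that phenomenon. \citet{DZ} obtain regret $\widetilde O(T^{2/3})$ in a different model, with general mechanisms and production costs.

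\paragraph{Unimodal bandits and adaptation.}
For continuous unimodal bandits, \citet{YM} and \citet{CP} obtain regret $O(\sqrt T\log T)$ and $O(\sqrt{T\log T})$, respectively. These bounds assume independent rewards and growth conditions that exclude plateaus, and both assumptions can fail here. \citet{LC} and \citet{Had} show that adapting to unknown smoothness has a polynomial cost in continuum-armed bandits. Theorem~\ref{thm:adapt} follows Hadiji's formulation by admissible rates, and its lower bound uses their idea of hiding an improvement where a low-regret algorithm rarely looks.

\paragraph{Pricing by noisy search.}
\citet{KL} introduced regret analysis for posted prices. \citet{KSCM} obtain regret $O(C+\log T)$ for a fixed valuation when at most $C$ observations are corrupted and $C$ is known. In our model the error allowance is renewed in every episode, so there is no global corruption budget. We use several familiar devices: bisection on the objective value \citep[Section 4.2.5]{BV}, backtracking in noisy search \citep{FRPU}, and repeating a price to wait for a rejection \citep{CCP}.

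\section{Preliminaries}\label{sec:model}

\textbf{Model setup.}
The seller knows the horizon $T$ and has a nonempty closed price set $\cD\subseteq[0,1]$. In period $t$ the seller posts $d_t\in\cD$. The buyer sees her value $v_t$ and chooses $z_t\in\{0,1\}$. The seller receives $d_tz_t$ and observes only $z_t$. Values are drawn independently from an arbitrary distribution $F$ on $(0,1]$. Seller algorithms may be randomized.

\medskip\noindent\textbf{The constrained buyer.}
The buyer has a target ROI $\gamma\ge1$ and a budget rate $\rho\in(0,1)$. The \emph{instance} $(F,\gamma,\rho)$ is unknown to the seller. A \emph{best response} to the price $d$ is a purchase rule that maximizes $\E[vz]$ subject to $\E[(v-\gamma d)z]\ge0$ and $\E[dz]\le\rho$. The largest expected value of a rule with purchase probability $x$ is
\[
W(x)=\int_0^xF^{-1}(1-u)\,du ,
\]
and a randomized threshold rule attains it. The function $W$ is continuous, concave and strictly increasing. Hence the purchase probability and the revenue of a best response are
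\begin{equation}\label{eq:q}
q(d)=\max\{x\in[0,1]:\ dx\le\rho,\ \gamma dx\le W(x)\},\qquad r(d)=d\,q(d).
\end{equation}

\noindent\textbf{Benchmark and regret.}
With $r^*=\sup_{d\in\cD}r(d)$, the seller's regret is
\[
\Reg=Tr^*-\sum_{t=1}^T\E[d_tz_t].
\]
When $\cD$ and the support of $F$ are finite, this is the regret of GJLM, in the form given by their Proposition 3.2.

\section{Structure of the Seller's Revenue}\label{sec:structure}

The next lemma recasts the bell shape of GJLM (their Theorem 3.3) in a form that holds for every instance. Proofs for this section are in Appendix~\ref{app:structure}.

\begin{lemma}\label{lem:shape}
Let $p=\min\{\rho,\E[v]/\gamma\}$.
\begin{itemize}
\item[(i)] If $0\le d\le d'\le1$, then $r(d)\ge\min\{d,r(d')\}$.
\item[(ii)] We have $q(d)=1$ for $d\le p$, and $r(d)\le p$ for all $d$.
\item[(iii)] The function $r$ is nonincreasing on $[p,1]$, and $1-q(d)\ge d-r(d)\ge d-p$ for all $d$.
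\end{itemize}
\end{lemma}

For $y\le\max\cD$, let $D(y)=\min\{d\in\cD:d\ge y\}$.

\begin{proposition}[One price tests a revenue level]\label{prop:test}
If $y>\max\cD$ or $r(D(y))<y$, then $r^*\le y$. Otherwise the price $D(y)$ has revenue at least $y$.
\end{proposition}

When two prices have nearly equal revenues, a comparison between them says little about where the optimum lies. A comparison between $r(D(y))$ and $y$ is useful even when it is inconclusive, because then $D(y)$ earns nearly $y$.

\section{Pricing Algorithm against an Adaptive Buyer}\label{sec:algo}

An \emph{error function} is a nondecreasing map $\phi:\{1,2,\dots\}\to[1,\infty)$ such that $\phi(n)/n$ is nonincreasing. For an error function, put
\[
\Lambda_\phi(T)=\sum_{t=1}^T\min\Big\{1,\frac{\phi(t)}t\Big\}.
\]
The two monotonicity conditions give
\begin{equation}\label{eq:Lambda}
\min\{T,\phi(T)\}\le\Lambda_\phi(T)\le\phi(T)(1+\ln T).
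\end{equation}
For $\phi(n)=cn^{1-\xi}$ with $c\ge1$ and $\xi\in(0,1)$, we have $\Lambda_\phi(T)\le cT^{1-\xi}/(1-\xi)$.

Our algorithm takes an error function $\psi$ as its \emph{tolerance}. It proceeds in episodes, each with a single price, and $S_h(n)$ denotes the revenue from the first $n$ periods of episode $h$. Before episode $h$ it holds an interval $[L_h,L_h+w_h]$ of candidate values for $r^*$. Define
\[
w_h=(2/3)^h,\qquad H=\min\Big\{h\ge0:\ w_h<\frac{6\psi(T)}T\Big\},\qquad
N_h=\min\Big\{n:\ \frac{\psi(n)}n\le\frac{w_h}6\Big\}\quad(h<H).
\]
Note that $N_h\le T$. The set $\mathcal C_h$ of \emph{checkpoints} consists of $N_h$ and the powers of two $1,2,4,\dots$ below $N_h$. The algorithm stops when period $T$ ends.

\begin{algorithm}[h]
\caption{Revenue-Level Search}\label{alg:main}
\begin{algorithmic}[1]
\Require Horizon $T$, tolerance $\psi$.
\State $L_0\gets0$, and let $\hat d$ be any price in $\cD$.
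\Statex \textbf{Exploration:}
\For{$h=0,\dots,H-1$}
\State $y_h\gets L_h+2w_h/3$ and $L_{h+1}\gets L_h$.
\If{$y_h\le\max\cD$}
\State Post $D(y_h)$ for $N_h$ periods, aborting at the first $n\in\mathcal C_h$ with $S_h(n)<ny_h-\psi(n)$.
\State If no checkpoint caused an abort, set $L_{h+1}\gets L_h+w_h/3$ and $\hat d\gets D(y_h)$.
\EndIf
\EndFor
\Statex \textbf{Exploitation (episode $H$):}
\State Post $\hat d$ until the horizon ends.
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}

\begin{definition}[Adaptive buyers]\label{def:adapt}
A buyer is \emph{$(\phi,\delta)$-adaptive} to an episodic algorithm if the following holds for every episode $h$, with price $d$, and every length $n\ge1$ determined by the seller's observations before that episode:
\[
\Prob\big(\text{episode $h$ lasts at least $n$ periods and }|S_h(n)-n\,r(d)|>\phi(n)\big)\le\delta .
\]
She is \emph{surely $\phi$-adaptive} if, against every seller, $|\sum_{t\in I}dz_t-|I|\,r(d)|\le\phi(|I|)$ always holds on every interval $I$ of periods with a constant price $d$.
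\end{definition}

A surely $\phi$-adaptive buyer is $(\phi,0)$-adaptive to every algorithm. Definition 4.1 of GJLM imposes the displayed inequality with $\delta=1/T$ at the episode lengths of their algorithm. We need it at the lengths that our algorithm inspects. Remark~\ref{rem:compare} discusses the difference, and Section~\ref{sec:ml} verifies the condition for buyers who best respond exactly or to estimates.

The following is our main result. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}[Pricing against adaptive buyers]\label{thm:main}
Fix any horizon, price set and instance. Suppose that the buyer is $(\phi,\delta)$-adaptive to Algorithm~\ref{alg:main}, and that $\eta\ge0$ satisfies $\phi(n)\le\max\{\psi(n),\eta n\}$ for all $n\le T$. Then
\[
\Reg\le35\,\Lambda_\psi(T)+10\,\eta T+2\delta T\log_2^2(2T).
\]
In particular, if $\delta=1/T$ and $\phi(n)\le\psi(n)=cn^{1-\xi}$ with $c\ge1$ and $\xi\in(0,1)$, then
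\[
\Reg\le\frac{35\,c}{1-\xi}\,T^{1-\xi}+2\log_2^2(2T).
\]
\end{theorem}

The abort rule limits the loss in episode $h$ to $O(N_hw_h)$, however poor the tested price is, and these losses sum to $O(\Lambda_\psi(T))$. The term in $\eta$ is the cost of a tolerance that is too small.

\begin{remark}\label{rem:compare}
The improvement over \eqref{eq:old} does not depend on accuracy in short episodes. The proof of GJLM uses only that each episode has error at most $\phi(T)$. If this is all we assume, the constant tolerance $\psi\equiv\phi(T)$ gives regret $O(\phi(T)\log T+\log^2T)$, still uniformly over instances. Nor does the improvement depend on knowing $c$. For any $\omega(T)\to\infty$, the tolerance $\psi(n)=\omega(T)n^{1-\xi}$ gives regret $O(\omega(T)T^{1-\xi})$ as soon as $\omega(T)\ge c$.
\end{remark}

No tuning of the earlier algorithm gives a uniform guarantee, as we show in Appendix~\ref{app:old}. This is consistent with \eqref{eq:old}, since the price set in our example depends on $T$.

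\begin{proposition}\label{prop:old}
For each $T\ge3$ there are an instance, a set of six prices and a buyer who is surely adaptive with $\phi\equiv1$, such that Algorithm 1 of GJLM has regret at least $0.07\,T$ for every choice of its episode length.
\end{proposition}

\subsection{Lower bounds}

Our lower bounds use surely adaptive buyers, so they apply for every $\delta$. The next theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Optimality]\label{thm:lower}
Let $\phi$ be an error function with $\phi(1)\ge2$, and let $T\ge1$.
\begin{itemize}
\item[(i)] For every price set and instance, some surely $\phi$-adaptive buyer forces every seller to have regret at least $r^*\min\{T,\phi(T)\}/2$.
\item[(ii)] Let $\cD=[0,1]$. For every seller there are an instance and a surely $\phi$-adaptive buyer with $\Reg\ge\Lambda_\phi(T)/768$.
\end{itemize}
\end{theorem}

By (i), the rate $T^{1-\xi}$ is optimal on every price set that contains a positive price. By (ii) and Theorem~\ref{thm:main}, the minimax regret on $[0,1]$ against surely $\phi$-adaptive buyers lies between $\Lambda_\phi(T)/768$ and $35\Lambda_\phi(T)$. For slowly growing $\phi$ this exceeds $\phi(T)$ by an unbounded factor. For example, a constant error $C\in[2,T]$ costs $\Theta(C\ln(eT/C))$.

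\subsection{Unknown speed of adaptation}

Suppose now that the seller does not know $\xi$. Say that a function $a:(0,1)\to[0,1]$ is \emph{achievable} if one seller algorithm on $\cD=[0,1]$ has, for every $\xi$, worst-case regret at most $T^{a(\xi)+o(1)}$ against surely $2n^{1-\xi}$-adaptive buyers. The following theorem is proved in Appendix~\ref{app:adapt}.

\begin{theorem}[The cost of not knowing $\xi$]\label{thm:adapt}
Let $B\ge1$.
\begin{itemize}
\item[(i)] Run Algorithm~\ref{alg:main} with $\psi\equiv B$ on any price set. For all $c\ge1$ and $\xi\in(0,1)$, and against every $(cn^{1-\xi},1/T)$-adaptive buyer,
\[
\Reg\le35B(1+\ln T)+10\,c^{1/(1-\xi)}\,TB^{-\xi/(1-\xi)}+2\log_2^2(2T).
\]
\item[(ii)] Let $\cD=[0,1]$. Suppose that a seller has regret at most $B$ whenever the buyer is surely adaptive with $\phi\equiv1$. Then for each $\xi\in(0,1)$ there are an instance and a surely $2n^{1-\xi}$-adaptive buyer with
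\[
\Reg\ge\tfrac18\,T\,(12B)^{-\xi/(1-\xi)}.
\]
\item[(iii)] A function $a$ is achievable if and only if, for some $\alpha\in[0,1]$,
\[
a(\xi)\ge\max\Big\{\alpha,\ 1-\frac{\alpha\xi}{1-\xi}\Big\}\qquad\text{for all }\xi\in(0,1).
\]
\end{itemize}
\end{theorem}

The maximum in (iii) equals $1-\xi$ only when $\xi=1-\alpha$. So no seller attains the optimal exponent for two values of $\xi$. On the other hand, $B=T^\alpha$ with $\alpha\in(0,1)$ gives sublinear regret for every $\xi$, whereas the guarantee of GJLM requires a known lower bound on $\xi$.

\section{Examples of Adaptive Buyers}\label{sec:examples}

\subsection{Best-responding buyer}\label{sec:br}

A best-responding buyer accepts the price $d_t$ with probability $q(d_t)$, given the past. GJLM obtain regret $O(T^{1/2+\epsilon})$ against her (their Theorem 5.2). Much less is possible, because her decisions are not random at prices up to $p$. By Lemma~\ref{lem:shape}, one rejection proves that $d>p$, and at such a price the expected wait for a rejection is at most $1/(d-p)$.

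Let $\cD_M=\{0,1/M,\dots,1\}$ and $\cD_\infty=[0,1]$.\footnote{The price $0$ is only a convenience. Posting any other price in its place, and treating that offer as accepted, cannot lower revenue.} Algorithm~\ref{alg:br} uses the multiples of a mesh $\kappa$, where
\[
\kappa=1/M\ \text{ if }M\le T,\qquad \kappa=\lceil M/T\rceil/M\ \text{ if }T<M<\infty,\qquad \kappa=1/T\ \text{ if }M=\infty .
\]
Its first phase keeps an upper bound $u\kappa$ on $p$ and posts a price $s$ grid steps below it. Its second phase chooses among the few grid prices that remain.

\begin{algorithm}[h]
\caption{Search from Above}\label{alg:br}
\begin{algorithmic}[1]
\Require Horizon $T$, mesh $\kappa$.
\State $J\gets\lfloor1/\kappa\rfloor$, $K\gets\lceil\log_2(J+1)\rceil$, $u\gets J+1$, $s\gets2^K$.
\Statex \textbf{Phase 1:}
\While{$s\ge1$}
\State Post $\kappa\max\{u-s,0\}$ for $\lceil1/(s\kappa)\rceil$ periods, stopping at the first rejection.
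\State If there was a rejection, set $(u,s)\gets(u-s,2s)$. Otherwise set $s\gets s/2$.
\EndWhile
\Statex \textbf{Phase 2:}
\For{$j=\min\{u,J\},\dots,1,0$}
\State Post $j\kappa$ until this episode's \emph{shortfall} $\sum_t\big((j-1)\kappa-j\kappa z_t\big)$ exceeds $\sqrt{\kappa T}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Minimax regret against a best-responding buyer]\label{thm:br}
Let $\cD=\cD_M$ with $6\le M\le\infty$, and let the buyer best respond. On every instance, Algorithm~\ref{alg:br} satisfies
\[
\Reg\le90\ln(1+\min\{M,T\})+4\sqrt{T/M}+16 .
\]
Conversely, for every seller there is an instance with
\[
\Reg\ge\max\Big\{\tfrac1{96}\ln\min\{M,T\},\ \tfrac1{40}\sqrt{T/M}\Big\}-1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:br}. Refining a coarse grid lowers the order of the regret, even though it raises the benchmark. The reason is that the purchase decision at a good price just above $p$ has small variance.

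\subsection{Buyer with machine-learned advice}\label{sec:ml}

As in GJLM, let $F$ have finite support $V_1>\dots>V_N$ with probability vector $g$. Before seeing $v_t$, the buyer forms an estimate $\hat g_t$ of $g$ on the same support. She then uses the threshold rule that would be a best response under $\hat g_t$.

\begin{theorem}[Regret against a buyer with advice]\label{thm:ml}
Suppose that $\sigma=g_1(V_1-\gamma\max\cD)>0$ and that $\|\hat g_t-g\|_1\le Ct^{-\beta}$ for all $t$, where $\beta\in(0,1)$. Then the buyer is $(\phi,1/T)$-adaptive to every episodic algorithm, with
\[
\phi(n)=\sqrt{2n\ln(2T)}+\frac{3C}{\sigma(1-\beta)}\,n^{1-\beta}.
\]
Algorithm~\ref{alg:main} with $\psi=\phi$ satisfies
\[
\Reg\le70\sqrt{2T\ln(2T)}+\frac{105\,C}{\sigma(1-\beta)^2}\,T^{1-\beta}+2\log_2^2(2T).
\]
For an exactly best-responding buyer, both conclusions hold without the terms in $C$, for every instance and price set.
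\end{theorem}

The condition $\sigma>0$ is part of Assumption 3.1 of GJLM. The proof is in Appendix~\ref{app:ml}.

\section{Additional Discussions}\label{sec:discussion}

\textbf{Continuous price sets.}
GJLM propose handling $\cD=[0,1]$ by applying \eqref{eq:old} to a grid of mesh $1/T$. Their proof of \eqref{eq:old} requires $\phi(T)/T^{1-\xi+\epsilon}<G/2$, where $G$ is the smallest nonzero revenue gap and $\epsilon<\xi$. On that grid $G\le1/T$ whenever $p\ge2/T$, so the requirement would force $\phi(T)<1/2$. The continuous case therefore does not follow from that proof. Theorem~\ref{thm:main} covers it directly.

\medskip\noindent\textbf{Other buyer models.}
The proof of Theorem~\ref{thm:main} uses only $0\le r(d)\le d$ and Lemma~\ref{lem:shape}(i). It applies to any buyer who, after a price cut, either buys everything or spends at least as much as before.

\medskip\noindent\textbf{Open questions.}
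Adaptivity restricts only how many items are bought. The buyers constructed for Theorems~\ref{thm:lower} and~\ref{thm:adapt} ignore their realized values, so these lower bounds need not hold for narrower classes of buyer algorithms. We have not optimized constants, and a factor $\log T$ separates parts (i) and (ii) of Theorem~\ref{thm:adapt}. When $\delta=1/T$ and $\phi$ is bounded, the term $\log^2T$ dominates the bound of Theorem~\ref{thm:main}, and we do not know whether it is needed.

\begin{thebibliography}{99}\small
\bibitem[Balseiro et al.(2021)]{BDMMZ} S.~Balseiro, Y.~Deng, J.~Mao, V.~Mirrokni and S.~Zuo. The landscape of auto-bidding auctions: value versus utility maximization. \emph{EC}, 2021.
\bibitem[Boyd and Vandenberghe(2004)]{BV} S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.
\bibitem[Cesa-Bianchi et al.(2019)]{CCP} N.~Cesa-Bianchi, T.~Cesari and V.~Perchet. Dynamic pricing with finitely many unknown valuations. \emph{ALT}, 2019.
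\bibitem[Combes and Prouti\`ere(2014)]{CP} R.~Combes and A.~Prouti\`ere. Unimodal bandits without smoothness. arXiv:1406.7447, 2014.
\bibitem[Deng and Zhang(2021)]{DZ} Y.~Deng and H.~Zhang. Prior-independent dynamic auctions for a value-maximizing buyer. \emph{NeurIPS}, 2021.
\bibitem[Feige et al.(1994)]{FRPU} U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal. Computing with noisy information. \emph{SIAM Journal on Computing} 23, 1994.
\bibitem[Golrezaei et al.(2021)]{GJLM} N.~Golrezaei, P.~Jaillet, J.~C.~N.~Liang and V.~Mirrokni. Learning to price against a budget and ROI constrained buyer. arXiv:2107.07725, 2021. Conference version in \emph{AISTATS}, 2023.
\bibitem[Hadiji(2019)]{Had} H.~Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. \emph{NeurIPS}, 2019.
\bibitem[Kalupahana et al.(2026)]{KSCM} K.~Kalupahana, F.~E.~Stradi, M.~Castiglioni and A.~Marchesi. Toward optimal regret in robust pricing: decoupling corruption and time. arXiv:2605.08290, 2026.
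\bibitem[Kingman(1962)]{King} J.~F.~C.~Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika} 49, 1962.
\bibitem[Kleinberg and Leighton(2003)]{KL} R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. \emph{FOCS}, 2003.
\bibitem[Locatelli and Carpentier(2018)]{LC} A.~Locatelli and A.~Carpentier. Adaptivity to smoothness in $\mathcal X$-armed bandits. \emph{COLT}, 2018.
\bibitem[Yu and Mannor(2011)]{YM} J.~Y.~Yu and S.~Mannor. Unimodal bandits. \emph{ICML}, 2011.
\end{thebibliography}

\appendix

\section{Additional Definitions}\label{app:defs}

The lower bounds use one family of instances and one way of building buyers.

\paragraph{Test instances.}
For $\theta\in[1/2,3/4]$, the instance $I_\theta$ has $\gamma=1$ and $\rho=3/4$. The value is $1$ with probability $(4\theta-1)/3$ and is $1/4$ otherwise, so its mean is $\theta$. Here $W(x)=\min\{x,\ \theta-1/4+x/4\}\le\rho$, and the budget constraint is redundant. By \eqref{eq:q}, $q_\theta(d)=1$ for $d\le\theta$, while
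\begin{equation}\label{eq:family}
q_\theta(d)=\frac{4\theta-1}{4d-1},\qquad r_\theta(d)=\theta-\frac{d-\theta}{4d-1}\qquad\text{for }d\ge\theta .
\end{equation}
For $1/2\le\theta\le\theta'\le3/4$ and all $d\in[0,1]$, it follows that
\begin{align}
&|d-\theta|/3\le\theta-r_\theta(d)\le|d-\theta|,\label{eq:tent}\\
&0\le q_{\theta'}(d)-q_\theta(d)\le4(\theta'-\theta),\label{eq:qlip}\\
&0\le r_{\theta'}(d)-r_\theta(d)\le2\min\{\theta'-\theta,\ |d-\theta|\}.\label{eq:rlip}
\end{align}
All three are immediate for $d\le\theta$. For $d>\theta$, they follow from $1\le4d-1\le3$, from $4d/(4d-1)\le2$, and from $r_{\theta'}(d)-r_\theta(d)\le d-r_\theta(d)\le2(d-\theta)$.

\paragraph{Buyers defined by intensities.}
A \emph{run} is a maximal interval of periods with a constant price. In the $n$th period of a run, the buyer chooses an \emph{intensity} $x_n\in[0,1]$ and buys $\lfloor X_n\rfloor-\lfloor X_{n-1}\rfloor\in\{0,1\}$ items, where $X_n=x_1+\dots+x_n$ and $X_0=0$. Such a buyer has two properties.
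\begin{itemize}
\item[(P1)] The number of purchases in a run is at most the sum of its intensities.
\item[(P2)] On any interval within a run, the number of purchases differs from the sum of the intensities by less than $1$. Hence, if $\phi\ge2$ and $|\sum_{n\in I}d\,(x_n-q(d))|\le\phi(|I|)/2$ on every such interval $I$, the buyer is surely $\phi$-adaptive.
\end{itemize}

\section{Proofs for Section~\ref{sec:structure}}\label{app:structure}

\subsection{Proof of Lemma~\ref{lem:shape}}
(i) We may assume $d>0$. Put $x=\min\{1,r(d')/d\}$. Then $x\ge q(d')$ and $dx\le r(d')\le\rho$. Also $\gamma dx\le\gamma r(d')\le W(q(d'))\le W(x)$. So $x$ is feasible in \eqref{eq:q}, and $r(d)\ge dx=\min\{d,r(d')\}$.

(ii) Since $W(1)=\E[v]$, the point $x=1$ is feasible when $d\le p$. For any $d$, the constraints give $r(d)\le\min\{\rho,W(1)/\gamma\}=p$.

(iii) If $p\le d\le d'$, then $r(d')\le p\le d$, and (i) gives $r(d)\ge r(d')$. Finally, $1-q(d)\ge d(1-q(d))=d-r(d)\ge d-p$. \qed

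\subsection{Proof of Proposition~\ref{prop:test}}
Suppose that $r^*>y$, and choose $d'\in\cD$ with $r(d')>y$. Then $d'>y$, so $D(y)$ exists and $y\le D(y)\le d'$. Lemma~\ref{lem:shape}(i) gives $r(D(y))\ge\min\{D(y),r(d')\}\ge y$. This is the contrapositive of the first claim. The second claim is immediate. \qed

\section{Proofs for Section~\ref{sec:algo}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $h<H$. Since $\psi\ge1$ and $w_h\le1$, we have $N_h\ge6$. Minimality of $N_h$ gives $\psi(N_h)\ge\psi(N_h-1)>(N_h-1)w_h/6\ge N_hw_h/8$. Therefore
\begin{equation}\label{eq:N}
\psi(N_h)\le\frac{N_hw_h}6,\qquad\text{and}\qquad\frac{\psi(n)}n\ge\frac{w_h}8\quad\text{for all }n\le N_h .
\end{equation}

\paragraph{Step 1. The good event.}
Let $T_h$ be the number of periods that remain when episode $h$ starts. For $h<H$ we inspect the lengths $\min\{n,T_h\}$ with $n\in\mathcal C_h$. For $h=H$ we inspect the length $T_H$. These lengths are determined before the episode starts. They include every checkpoint that is reached, and the realized length of every nonempty episode.

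Let $\mathcal G$ be the event that
\begin{equation}\label{eq:good}
|S_h(n)-n\,r(d)|\le\max\{\psi(n),\eta n\}
\end{equation}
for every episode $h$, with price $d$, and every inspected length $n$ that it reaches. If $H\ge1$, then $w_{H-1}\ge6/T$, so $H\le2\log_2T$ in all cases. Also $|\mathcal C_h|\le\log_2T+2$. Thus at most $2\log_2^2(2T)$ lengths are inspected, and $\Prob(\mathcal G^c)\le2\delta\log_2^2(2T)$. The realized regret is at most $T$, so $\mathcal G^c$ accounts for the last term of the bound. From now on we assume $\mathcal G$.

\paragraph{Step 2. Two invariants.}
We claim that whenever iteration $h\le H$ is reached,
\begin{equation}\label{eq:inv}
r(\hat d)\ge L_h-\eta\qquad\text{and}\qquad r^*\le L_h+\max\{w_h,8\eta\}.
\end{equation}
Both hold for $h=0$. The quantities in the first inequality change only when an episode passes all its checkpoints. In that case \eqref{eq:good} and \eqref{eq:N} give
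\[
r(D(y_h))\ge y_h-2\psi(N_h)/N_h-\eta\ge y_h-w_h/3-\eta=L_{h+1}-\eta .
\]

If $w_h<8\eta$, the second inequality persists because $L_{h+1}\ge L_h$. So let $w_h\ge8\eta$. If the episode passes, then $L_{h+1}+w_{h+1}=L_h+w_h\ge r^*$. If it is aborted at the checkpoint $n$, then $\eta n\le\psi(n)$ by \eqref{eq:N}, and hence
\[
n\,r(D(y_h))\le S_h(n)+\psi(n)<ny_h .
\]
In this case, and also when $y_h>\max\cD$, Proposition~\ref{prop:test} gives $r^*\le y_h=L_{h+1}+w_{h+1}$. This proves \eqref{eq:inv}.

\paragraph{Step 3. The loss in one exploration episode.}
Let episode $h<H$ have price $d$ and realized length $n\ge1$. We first show that
\begin{equation}\label{eq:short}
n\,(y_h-r(d))\le4\psi(N_h)+\eta n .
\end{equation}
For $n=1$ this holds because $y_h\le1$. For $n\ge2$, let $m$ be the largest power of two strictly below $n$. Then $n\le2m$, and $m$ is a checkpoint that was passed. So $S_h(m)\ge my_h-\psi(m)$, and \eqref{eq:good} gives $y_h-r(d)\le2\psi(m)/m+\eta$. This implies \eqref{eq:short}.

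By \eqref{eq:inv}, $r^*-y_h\le w_h/3+8\eta$. Together with \eqref{eq:short}, \eqref{eq:good} and \eqref{eq:N}, this yields
\begin{align*}
nr^*-S_h(n)&=n(r^*-y_h)+n(y_h-r(d))+\big(n\,r(d)-S_h(n)\big)\\
&\le\tfrac13N_hw_h+5\psi(N_h)+10\eta n\ \le\ \tfrac76N_hw_h+10\eta n .
\end{align*}

\paragraph{Step 4. Summing the losses.}
If $t\le N_h$, then $w_h\le8\min\{1,\psi(t)/t\}$ by \eqref{eq:N}. Any sum of distinct terms $w_h$ is at most three times its largest term. Hence
\[
\sum_{h<H}N_hw_h=\sum_{t=1}^T\ \sum_{h<H:\,N_h\ge t}w_h\le24\,\Lambda_\psi(T).
\]
So exploration loses at most $28\Lambda_\psi(T)$, plus $10\eta$ per period.

Suppose that the exploitation episode has length $n\ge1$. By \eqref{eq:inv}, $r^*-r(\hat d)\le w_H+9\eta$. By \eqref{eq:good} and $r\le1$, we have $n\,r(\hat d)-S_H(n)\le\min\{T,\psi(T)\}+\eta n$. The definition of $H$ gives $Tw_H\le6\min\{T,\psi(T)\}$. By \eqref{eq:Lambda}, this episode loses at most $7\Lambda_\psi(T)+10\eta n$. The total loss on $\mathcal G$ is therefore at most $35\Lambda_\psi(T)+10\eta T$. The second statement of the theorem is the case $\eta=0$. \qed

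\subsection{Proof of Proposition~\ref{prop:old}}\label{app:old}
Take the instance $I_{3/4}$ and the prices
\[
(D_1,\dots,D_6)=\Big(0.99,\ 0.74,\ \tfrac12+\tfrac1{2T},\ 0.5,\ 0.4,\ 0.3\Big).
\]
They satisfy Assumption 3.1 of GJLM. By \eqref{eq:family}, $r(D_2)=0.74$ and every other price has revenue below $0.67$. The buyer uses intensity $q(d)$, except that she uses intensity $0$ in the first period of a run at $D_3$. There is no rounding error at $D_3$, since $q(D_3)=1$. So she is surely adaptive with $\phi\equiv1$.

With episode length $E$, the algorithm of GJLM first posts $D_1$ and $D_6$. It then compares the average revenues of $D_3$ and $D_4$. If the horizon is long enough to complete this comparison, then $E\le T$, and the two averages are $D_3(1-1/E)\le\frac12(1-T^{-2})$ and $\frac12$. The algorithm therefore continues its search among $D_4,D_5,D_6$, and it finally exploits a price that it has already tried. In no case does it post $D_2$. By (P1), its revenue is at most $0.67\,T$. \qed

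\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Put $e_n=\min\{1,\phi(n)/n\}$. This sequence is nonincreasing.

\paragraph{Part (i).}
Let the buyer use intensity $(1-e_T/2)\,q(d)$ at the price $d$. Since $me_T\le\phi(m)$ for $m\le T$, she is surely $\phi$-adaptive by (P2). By (P1), the revenue is at most $(1-e_T/2)r^*T$.

\paragraph{Part (ii).}
We build a buyer on $I_\theta$ whose first $t$ decisions reveal $\theta$ only to precision of order $e_t$. Let $\ell_n$ be the largest power of $1/2$ that is at most $e_n/32$. For $\theta\in[1/2,3/4)$, let $\theta_n=\ell_n\lfloor\theta/\ell_n\rfloor$. The dyadic grids are nested. Hence $1/2\le\theta_1\le\theta_2\le\dots\le\theta$, and $\theta_t$ determines $\theta_n$ for all $n\le t$.

In a run at the price $d$, write $q=q_\theta(d)$ and $q_n=q_{\theta_n}(d)$. By \eqref{eq:qlip}, the sequence $q_n$ is nondecreasing and $0\le q-q_n\le\phi(n)/(8n)$. In the $n$th period of the run, the buyer uses the intensity
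\[
x_n=\min\Big\{1,\ q_n+\frac{(n-1)q_n-X_{n-1}}n\Big\}.
\]

\emph{The buyer is surely $\phi$-adaptive.} If $X_{n-1}\le(n-1)q_n$, then $x_n\ge q_n$ and $X_n\le nq_n\le nq_{n+1}$. By induction these inequalities hold for all $n$. In particular the deficit $A_n=nq-X_n$ is nonnegative. If $x_n=1$, then $A_n\le A_{n-1}$. Otherwise
\[
A_n=\Big(1-\frac1n\Big)A_{n-1}+\Big(2-\frac1n\Big)(q-q_n)\le\Big(1-\frac1n\Big)A_{n-1}+\frac{\phi(n)}{4n}.
\]
A second induction gives $A_n\le\phi(n)/4$. Moreover $q_n-q\le x_n-q\le A_{n-1}/n$, so $|x_n-q|\le\phi(n)/(4n)$.

Now consider the periods $a+1,\dots,a+m$ of a run. If $a\ge m$, each term $|x_n-q|$ is at most $\phi(m)/(4m)$. If $a<m$, then
\[
\Big|\sum_{n=a+1}^{a+m}(x_n-q)\Big|=|A_a-A_{a+m}|\le\frac{\phi(2m)}4\le\frac{\phi(m)}2 .
\]
In both cases (P2) applies.

\emph{The regret is large.} Draw $\theta$ uniformly from $[1/2,3/4)$. The price $d_t$ is a function of $\theta_t$ and of the seller's internal randomness. Given these, $\theta$ is uniform on an interval of length $\ell_t\ge e_t/64$. Thus $\E|d_t-\theta|\ge\ell_t/4\ge e_t/256$. By (P1) and $X_n\le nq$, the revenue is at most $\sum_tr_\theta(d_t)$. Since $r^*=\theta$, inequality \eqref{eq:tent} shows that the regret averaged over $\theta$ is at least $\sum_te_t/768=\Lambda_\phi(T)/768$. \qed

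\subsection{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

\paragraph{Part (i).}
Put $\eta=c^{1/(1-\xi)}B^{-\xi/(1-\xi)}$. If $cn^{1-\xi}>B$, then $n>(B/c)^{1/(1-\xi)}$, and so $cn^{-\xi}\le\eta$. Hence $cn^{1-\xi}\le\max\{B,\eta n\}$ for all $n$. Now apply Theorem~\ref{thm:main} and \eqref{eq:Lambda}.

\paragraph{Part (ii).}
Let $\theta=1/2$, $n_0=(12B)^{1/(1-\xi)}$, $\Delta=n_0^{-\xi}/4$ and $\theta'=\theta+\Delta\le3/4$.

The first buyer has instance $I_\theta$ and always uses intensity $q_\theta(d_t)$. She is surely adaptive with $\phi\equiv1$, so the regret against her is at most $B$. By (P1) and \eqref{eq:tent}, $\E\sum_t|d_t-\theta|\le3B$. Hence the event $\mathcal A=\{\sum_{t\le T}|d_t-\theta|\le6B\}$ has probability at least $1/2$ against her.

The second buyer has instance $I_{\theta'}$. In period $t$ she uses intensity $q_\theta(d_t)$ if $\sum_{s\le t}|d_s-\theta|\le6B$, and $q_{\theta'}(d_t)$ otherwise. By \eqref{eq:rlip}, on $m$ consecutive periods of a run the sum in (P2) has absolute value at most $\min\{2\Delta m,12B\}$. For $m\le n_0$ we have $2\Delta m\le m^{1-\xi}$, and for $m\ge n_0$ we have $12B\le m^{1-\xi}$. So she is surely $2n^{1-\xi}$-adaptive.

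Run the seller against both buyers with the same internal randomness. On $\mathcal A$ the two histories coincide, so the second buyer pays at most $\theta T$. By (P1) she always pays at most $\theta'T$, which is the benchmark for $I_{\theta'}$. The regret against her is therefore at least $\Delta T/2$, as claimed.

\paragraph{Part (iii).}
Sufficiency follows from (i) with $B=T^\alpha$. For necessity, let $a$ be achievable, let $\alpha=\inf_\xi a(\xi)$, and fix $\epsilon>0$. A buyer who is surely adaptive with $\phi\equiv1$ belongs to the class for every $\xi$. So the hypothesis of (ii) holds with $B=T^{\alpha+\epsilon}$ for large $T$. This gives $a(\xi)\ge1-(\alpha+\epsilon)\xi/(1-\xi)$ for every $\xi$. Let $\epsilon\to0$. \qed

\section{Proofs for Section~\ref{sec:examples}}

\subsection{Proof of Theorem~\ref{thm:br}}\label{app:br}

Steps 1--3 prove the upper bound, and Steps 4--5 prove the lower bound.

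Let $k=\lfloor p/\kappa\rfloor$ and $r_\kappa=\max_{0\le j\le J}r(j\kappa)$. By Lemma~\ref{lem:shape},
\begin{equation}\label{eq:rk}
k\kappa\le r_\kappa\le r^*\le p<(k+1)\kappa .
\end{equation}
We first measure losses against $r_\kappa$. To count episodes, we let Phase 1 run to completion even if this takes it past period $T$.

\paragraph{Step 1. The loss in Phase 1.}
Define the \emph{gap} $g=u-k$, which starts in $[1,J+1]$. A rejection is possible only at a price above $p$, that is, only if $s<g$. It replaces $g$ by $g-s$. So $g\ge1$ and $p<u\kappa$ throughout. A period with a sale loses at most $\min\{1,s\kappa\}$, and a period with a rejection loses at most $1$. Each episode therefore loses at most $3$.

Call an episode \emph{rejected} if it contains a rejection, and \emph{accepted} otherwise. Let $R\le J$ be the number of rejected episodes. Tracking $\log_2s$ shows that exactly $R+K+1$ episodes are accepted. Let $A$ be the number of accepted episodes that start with $s\le g/3$. We claim that
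\begin{equation}\label{eq:count}
R\le\log_{6/5}(J+1)+A .
\end{equation}
A rejection with $s>g/6$ multiplies $g$ by less than $5/6$, so there are at most $\log_{6/5}(J+1)$ such rejections. To count the others, use the potential $Y=\min\{i\ge0:2^is>g/6\}$, where $i$ ranges over integers. Initially $Y=0$. A rejection never increases $Y$, and it decreases $Y$ by at least $1$ if $s\le g/6$. An accepted episode increases $Y$ by at most $1$, and it leaves $Y=0$ if $s>g/3$. So at most $A$ rejections have $s\le g/6$, which proves \eqref{eq:count}.

If $s\le g/3$, the posted price exceeds $p$ by more than $(g-s-1)\kappa\ge s\kappa$. By Lemma~\ref{lem:shape}(iii), the episode is then accepted with conditional probability at most $(1-s\kappa)^{1/(s\kappa)}\le1/e$. There are at most $A+R$ such episodes, so $\E A\le(\E A+\E R)/e$. Thus $\E A\le\E R/(e-1)$, and \eqref{eq:count} gives
\[
\E R\le\frac{e-1}{e-2}\log_{6/5}(J+1)\le14\ln(J+1).
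\]
The expected loss in Phase 1 is at most $3(2\E R+K+1)\le90\ln(J+1)+6$.

\paragraph{Step 2. The final gap.}
Let $\bar g$ be the gap when Phase 1 ends. For each $i$, at most one episode starts with $(s,g)=(1,i)$, because such an episode either lowers $g$ or ends the phase. The event $\bar g=i$ requires that this episode be accepted. Its price exceeds $p$ by more than $(i-2)\kappa$, and acceptance takes at least $1/\kappa$ sales. Hence $\Prob(\bar g=i)\le e^{-(i-2)}$ for $i\ge3$, and
\[
\E\bar g\le2+\sum_{j\ge1}je^{-j}<3 .
\]

\paragraph{Step 3. The loss in Phase 2.}
Let $B=\sqrt{\kappa T}$ and $\Delta=r_\kappa-k\kappa\ge0$. Phase 2 starts at an index at least $k$ and visits at most $\bar g$ indices above $k$. It never leaves the index $k$, since every offer there is accepted.

Suppose that $j\ge k+2$, or that $j=k+1$ and $\Delta=0$. Then $r_\kappa\le(j-1)\kappa$ by \eqref{eq:rk}. So the loss at the index $j$ is at most its final shortfall, which is at most $B+1$. These episodes lose at most $3(B+1)$ in expectation. If $\Delta=0$, the index $k$ loses nothing.

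If $\Delta>0$, Lemma~\ref{lem:shape} shows that $k+1\le J$ and that $r_\kappa=r(d)$ for $d=(k+1)\kappa$. The episode at $d$ then has expected loss zero. The index $k$ loses $\Delta$ per period, and it is reached only if the shortfall at $d$ exceeds $B$. The increments $k\kappa-dz_t$ of this shortfall are i.i.d., with mean $-\Delta$ and variance
\[
d^2q(d)(1-q(d))\le d-r(d)\le\kappa .
\]
By Lemma~\ref{lem:kingman} and Markov's inequality, the index $k$ is reached with probability at most $\kappa/(2\Delta B)$. Its expected loss is at most $T\kappa/(2B)=B/2$.

The total expected loss against $r_\kappa$ is thus at most $90\ln(J+1)+\frac72\sqrt{\kappa T}+9$. If $M\le T$, then $J=M$, $\kappa=1/M$ and $r_\kappa=r^*$. If $M>T$, then $J\le T$ and $\kappa T\le2$, so $\frac72\sqrt{\kappa T}\le5$, and $T(r^*-r_\kappa)\le2$ by \eqref{eq:rk}. The upper bound follows in both cases.

\paragraph{Step 4. The logarithmic lower bound.}
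Fix $t$ and put $\epsilon=1/(8t)$. Run the seller on $I_\theta$ and on $I_{\theta+\epsilon}$ with the same internal randomness. By \eqref{eq:qlip}, the buyers' decisions can be coupled so that the first $t-1$ of them agree with probability at least $1-4\epsilon t=1/2$. When they agree, the same price is posted in period $t$. Hence
\[
\E_\theta|d_t-\theta|+\E_{\theta+\epsilon}|d_t-\theta-\epsilon|\ge\epsilon/2 .
\]
Split $[1/2,3/4)$ into $t$ blocks of length $2\epsilon$, and integrate this inequality over the left half of each block. For $\theta$ uniform on $[1/2,3/4)$ we obtain $\E|d_t-\theta|\ge\epsilon/4=1/(32t)$.

On $I_\theta$ we have $r^*\ge\theta-1/M$. By \eqref{eq:tent}, the average regret in period $t$ is at least $1/(96t)-1/M$. It is also nonnegative, because the buyer best responds. Summing the first bound over $t\le\min\{M,T\}$ gives $\frac1{96}\ln\min\{M,T\}-1$.

\paragraph{Step 5. The square-root lower bound.}
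We may assume $M\le T$, since otherwise this bound is negative. Let $a=\lceil M/2\rceil/M$ and $b=a+1/M$, so that $1/2\le a<b\le3/4$. Let $\Delta=1/(10\sqrt{MT})\le1/(10M)$. As $\theta$ moves from $a$ to $b$, the revenue $r_\theta(b)$ increases continuously from at most $a-1/(2M)$ to $b$. So there are $\theta_\pm\in(a,b)$ with $r_{\theta_\pm}(b)=a\pm\Delta$. Write $q_\pm$ for the corresponding purchase probabilities.

Prices $d\le a$ are always accepted in both instances. For $d\ge b$, \eqref{eq:family} and Lemma~\ref{lem:shape}(iii) give
\[
0\le q_+(d)-q_-(d)\le\frac{2\Delta}b\le4\Delta,\qquad q_-(d)\ge\frac13,\qquad 1-q_-(d)\ge1-q_-(b)\ge\frac1M .
\]
The Kullback--Leibler divergence between the two laws of one decision is at most
\[
\frac{(q_+(d)-q_-(d))^2}{q_-(d)(1-q_-(d))}\le48M\Delta^2 .
\]
By the chain rule, the divergence between the two laws of the whole history is at most $0.48$. By Pinsker's inequality, their total variation distance is below $1/2$.

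Under $\theta_+$, each period with $d_t\le a$ loses at least $\Delta$ in expectation. Under $\theta_-$, so does each period with $d_t\ge b$. The two regrets therefore sum to at least
\[
\Delta\sum_{t=1}^T\big(\Prob_+(d_t\le a)+\Prob_-(d_t\ge b)\big)\ge\Delta T/2 .
\]
One of them is at least $\Delta T/4=\frac1{40}\sqrt{T/M}$. \qed

\subsection{Proof of Theorem~\ref{thm:ml}}\label{app:ml}

\paragraph{Step 1. The bias in one period.}
Fix a period $t$ with price $d>0$, and put $\ell=\|\hat g_t-g\|_1$. Hats denote quantities computed from $\hat g_t$. For all $x$,
\[
|\hat W(x)-W(x)|\le\int_0^1|\hat F^{-1}-F^{-1}|=\int_0^1|\hat F-F|\le\ell .
\]
The functions $f(x)=W(x)-\gamma dx$ and $\hat f(x)=\hat W(x)-\gamma dx$ are concave and vanish at $0$. Let $b$ and $\hat b$ be the largest points of $[0,1]$ at which they are nonnegative. Then $q(d)=\min\{b,\rho/d\}$ and $\hat q(d)=\min\{\hat b,\rho/d\}$.

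We claim that $|\hat b-b|\le\lambda$, where $\lambda=2\ell/\sigma$. We may assume $\lambda\le1$. Since $f(g_1)\ge\sigma$, both $f(g_1)$ and $\hat f(g_1)$ are at least $\sigma/2$. By concavity,
\[
\hat f\big((1-\lambda)b+\lambda g_1\big)\ge-\ell+\lambda\sigma/2=0,
\]
so $\hat b\ge b-\lambda$. Exchanging $f$ and $\hat f$ gives $b\ge\hat b-\lambda$.

The buyer's rule has purchase probability $\hat q(d)$ under $\hat g_t$, and its purchase probability under $g$ differs from this by at most $\ell$. As $\sigma\le1$, her conditional expected payment is within $3\ell/\sigma\le3Ct^{-\beta}/\sigma$ of $r(d)$. This is trivially true for $d=0$ as well.

\paragraph{Step 2. Adaptivity and regret.}
Over any $n$ distinct periods, these biases sum to at most $3Cn^{1-\beta}/(\sigma(1-\beta))$. Condition on the history at the start of an episode, which fixes $n$. The payments minus their conditional expectations, set to zero after the episode ends, are martingale differences bounded by $1$. By the Azuma--Hoeffding inequality, the sum of the first $n$ of them exceeds $\sqrt{2n\ln(2T)}$ in absolute value with probability at most $1/T$. This proves adaptivity. Finally,
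\[
\Lambda_\phi(T)\le2\sqrt{2T\ln(2T)}+\frac{3C}{\sigma(1-\beta)^2}\,T^{1-\beta},
\]
and Theorem~\ref{thm:main} gives the regret bound. An exactly best-responding buyer has zero bias, so for her Step 1 is not needed. \qed

\section{Supplementary Lemma}

\begin{lemma}[\citealp{King}]\label{lem:kingman}
Let $Z_1,Z_2,\dots$ be i.i.d.\ with mean $-\Delta<0$ and finite variance. Then
\[
\E\Big[\sup_{n\ge0}\,\sum_{i=1}^nZ_i\Big]\le\frac{\operatorname{Var}(Z_1)}{2\Delta}.
\]
\end{lemma}

\end{document}
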